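\documentclass[prd,nofootinbib,preprint,12pt]{revtex4}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\allowdisplaybreaks

\newcommand{\ie}{\textit{i.e.}}
\newcommand{\eg}{\textit{e.g.}}
\newcommand{\dof}{\textrm{d.o.f.}}

\newcommand{\bn}{{\rm\bf n}}
\newcommand{\bu}{{\rm\bf u}}
\newcommand{\bg}{{\rm\bf g}}
\newcommand{\be}{{\rm\bf e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\chib}{\bar\chi^2_\mathrm{min}}

\newcommand{\CL}{\mathop{\rm CL}\nolimits}
\newcommand{\Prob}{\mathop{\rm Prob}\nolimits}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\ri}{\mathop{\rm ri}\nolimits}
\newcommand{\spn}{\mathop{\rm span}\nolimits}

\newtheorem{propos}{Proposition}
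\newtheorem{lemma}{Lemma}

\begin{document}

\title{Testing the compatibility of data sets in the presence of
physical boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    The parameter goodness-of-fit of Maltoni and Schwetz tests whether
    independent data sets agree. Its statistic has a
    $\chi^2$-distribution with $P_c$ degrees of freedom, provided that
    the parameters can vary freely. We remove this restriction. For
    Gaussian data, a linear model and any physical region defined by
    linear inequalities, we find the smallest number of degrees of
    freedom for which the $\chi^2$ $p$-value is valid at all true
    values, significance levels and sample sizes. It is $P_c+q_*$,
    where $q_*$ is the largest number of independent bounds onto which
    the global fit can be forced while no individual fit touches the
    boundary. A data-dependent refinement gives a test of exact size.
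    For arbitrary convex regions we give a necessary and sufficient
    condition for $P_c$ to remain valid. The main argument applies to
    any Gaussian likelihood ratio test of a polyhedron against a convex
    set containing it. We illustrate the results on simple models and
    on neutrino oscillation data.
\end{abstract}

\maketitle

\section{Introduction}

A global fit can be trusted only if the experiments entering it agree
with one another. A common way to check this is the {\it parameter
goodness-of-fit} (PG), introduced in Ref.~\cite{MSTV}. Its statistic
$\chib$ is the price in $\chi^2$ paid for describing all data sets with
the same parameter values. Maltoni and Schwetz proved (Proposition~2 of
Ref.~\cite{MS}) that $\chib$ has a $\chi^2$-distribution with
$P_c=\sum_rP_r-P$ degrees of freedom (\dof), where $P$ is the number of
parameters and $P_r$ the number of combinations measured by data set
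$r$. This is exact for Gaussian data and a linear model. Recently the
test has been extended to data sets sharing a Gaussian
prior~\cite{CLMS}. Both derivations require that no fit is affected by
the boundary of the parameter space. However, masses and rates are
non-negative, and fractions lie between zero and one. In the very
example of Ref.~\cite{MS} two data sets pull a fraction towards
opposite ends of its range.

Likelihood ratios near a boundary have been studied since the work of
Chernoff~\cite{chernoff}. If one of the two hypotheses is a linear space
and the other a cone, one finds a mixture of $\chi^2$-distributions, see
\eg\ Refs.~\cite{SL,SS}. For such problems one can also count the \dof\
from the constraints active in the fit~\cite{susko,AZCG,CS}. In the PG,
however, {\it both} hypotheses have boundaries. The classical theory
then extends to so-called non-oblique pairs of cones~\cite{MRS}, while
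oblique pairs are known to behave differently~\cite{WR}. Limit
distributions with nuisance parameters on the boundary have been worked
out in low dimensions~\cite{SL,KS}. For any number of such parameters
Ref.~\cite{BS} gives exact mixture weights in the uncorrelated case and
approximate ones otherwise. To our knowledge the number of \dof\ needed
for a valid test has not been determined for general correlated
problems.

In this note we determine this number for every linear Gaussian model
and every region defined by linear inequalities. The result holds for
finite samples and at all true values, it cannot be lowered, and without
boundaries it reduces to the theorem of Ref.~\cite{MS}. One might expect
that boundaries, which restrict the fits, can only make the PG
conservative. This is false: the correct number of \dof\ is never below
$P_c$, and for two experiments measuring the same parameters it can be
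$2P_c$.

We proceed as follows. In Sec.~\ref{sec:gofs} we recall the PG and
explain the new counting. The proofs are given in Sec.~\ref{sec:proof},
and Sec.~\ref{sec:examples} contains examples and a discussion.
Theoretical uncertainties are treated in Sec.~\ref{sec:theory}, and
Sec.~\ref{sec:conclusions} summarizes the results.

\section{Goodness-of-fit tests with bounded parameters}
\label{sec:gofs}

Throughout, $\CL(t,d)$ is the probability that a $\chi^2$ variable with
$d$ \dof\ is at least $t$. For $d=0$ this variable is identically zero.

\subsection{The parameter goodness-of-fit}
\label{sec:defpg}

Let $\bnu^1,\ldots,\bnu^D$ be independent normal vectors with known
positive definite covariance matrices $S_r$ and means
$\bmu^r(\btheta^0)$. The functions $\bmu^r$ are affine in the $P$
parameters $\btheta$. We write
\begin{equation}
    \chi^2_r(\btheta)=[\bnu^r-\bmu^r(\btheta)]^TS_r^{-1}
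    [\bnu^r-\bmu^r(\btheta)]\,,\qquad
    B_r=S_r^{-1/2}\,\frac{\partial\bmu^r}{\partial\btheta}\,,\qquad
    F_r=B_r^TB_r\,.
\end{equation}
Thus $F_r$ is the Fisher matrix of data set $r$. It may be singular, and
we put
\begin{equation}
    P_r=\mathrm{rank}[F_r]\,,\qquad \cP=\sum_rP_r\,,\qquad P_c=\cP-P\,.
\end{equation}
As in Ref.~\cite{MS}, the total Fisher matrix $F=\sum_rF_r$ is assumed
to be invertible.

The true value $\btheta^0$ is known to lie in a closed convex {\it
physical region} $\Theta\subset\R^P$ with non-empty interior, and all
fits are restricted to this region. With
$\chi^2_\mathrm{tot}=\sum_r\chi^2_r$ the PG statistic is
\begin{equation}\label{eq:def-pg}
    \chib=\min_{\btheta\in\Theta}\chi^2_\mathrm{tot}(\btheta)
    -\sum_{r=1}^D\,\inf_{\btheta\in\Theta}\chi^2_r(\btheta)\,.
\end{equation}
The global best fit is denoted by $\tilde\btheta$. To cover all sample
sizes we allow a common rescaling $S_r\to S_r/s^2$ of the errors, with
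$s>0$. We call a number $d$ of \dof\ {\it valid} if
\begin{equation}\label{eq:valid}
    \Prob(\chib\ge t)\le\CL(t,d)
    \qquad\text{for all } t>0\,,\ \btheta^0\in\Theta\,,\ s>0\,.
\end{equation}
This is the condition for $\CL(\chib,d)$ to be a legitimate $p$-value.

\subsection{Counting degrees of freedom at a boundary}
\label{sec:counting}

Suppose now that $\Theta$ is a polyhedron,
\begin{equation}
    \Theta=\{\btheta:\ \bn_j^T\btheta\le b_j\,,\ j=1,\ldots,J\}\,,
    \qquad \bn_j\ne0\,.
\end{equation}
Faces are always taken non-empty, and $\Theta$ counts as a face of
itself. For a face $\Phi$ let $I(\Phi)$ be the set of bounds saturated
on all of $\Phi$, and let $\cN(\Phi)$ be the cone generated by the
$\bn_j$ with $j\in I(\Phi)$. The number of independent saturated bounds
is $q(\Phi)=P-\dim\Phi$.

We call $\Phi$ a {\it conflict face} if there are vectors
$\bdelta_1,\ldots,\bdelta_D$ and numbers $\lambda_j>0$ such that
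\begin{equation}\label{eq:conflict}
    \bn_j^T\bdelta_r<0\quad\text{for all $r$ and all }j\in I(\Phi)\,,
    \qquad
    \sum_rF_r\bdelta_r=\sum_{j\in I(\Phi)}\lambda_j\bn_j\,.
\end{equation}
To see the meaning of this, take a point $\btheta^*$ in the relative
interior of $\Phi$ and a small $\epsilon>0$, and let data set $r$ have
its best fit at $\btheta^*+\epsilon\bdelta_r$. By the first condition
all these points are strictly inside $\Theta$. By the second the global
fit is nevertheless pressed against $\Phi$, at the point $\btheta^*$.
The region $\Theta$ itself is trivially a conflict face. We define
\begin{equation}\label{eq:def-qstar}
    q_*=\max\{q(\Phi):\ \Phi\text{ is a conflict face}\}\,.
\end{equation}
Our main result is that {\it the smallest valid number of \dof\ is
$P_c+q_*$.}

One can do better by looking at the data. We shall see that $\Phi$ is
not a conflict face if and only if there is a vector $\bu\ne0$ with
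\begin{equation}\label{eq:relief}
    F_r\bu\in\cN(\Phi)\quad\text{for all }r\,,\qquad
    \bn_j^T\bu\ge0\quad\text{for all }j\in I(\Phi)\,.
\end{equation}
For each such face we fix one solution $\bu(\Phi)$, independently of the
data. Starting from
$\bg=-\frac12\nabla\chi^2_\mathrm{tot}(\tilde\btheta)$ we repeat two
steps:
\begin{enumerate}
\item Find the face $\Phi$ consisting of the points of $\Theta$ at which
    $\bg^T\btheta$ is maximal. If it is a conflict face, put
    $\hat q=q(\Phi)$ and stop.
\item Otherwise replace $\bg$ by $\bg-\lambda F\bu(\Phi)$, where
    $\lambda$ is the largest number for which this vector stays in
    $\cN(\Phi)$.
\end{enumerate}
The face grows in every round, so the procedure terminates. We have
$0\le\hat q\le q_*$, and $\hat q=0$ whenever $\tilde\btheta$ lies in the
interior of $\Theta$. We will show that
\begin{equation}\label{eq:newp}
    p=\CL(\chib,\,P_c+\hat q)
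\end{equation}
is a valid $p$-value.

\section{The distribution of $\chib$ in a bounded region}
\label{sec:proof}

The proofs become simpler if we forget for a moment that the data come
in separate sets. We therefore treat first a general pair of nested
hypotheses, and then specialize to the PG.

\subsection{Two nested hypotheses}
\label{sec:nested}

Let $C\subset K\subset\R^M$, where $C$ is a non-empty polyhedron and $K$
is closed and convex with non-empty interior. Let $X$ be a standard
normal vector in $\R^M$. For $x^0\in C$ and $s>0$ we consider
\begin{equation}\label{eq:def-T}
    T=\dist^2\big(X,\,s(C-x^0)\big)-\dist^2\big(X,\,s(K-x^0)\big)\,.
\end{equation}
This is the likelihood ratio statistic for testing $C$ against $K$ when
the true mean is $x^0$ and the errors have size $1/s$.

For a face $f$ of $C$ let $\cN_C(f)$ be the cone of vectors $z$ such
that $\langle z,\cdot\rangle$ attains its maximum over $C$ at every
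point of $f$. Define $\cN_K(f)$ in the same way, with the maximum taken
over $K$. These are the normal cones of $C$ and $K$ at any point of the
relative interior $\ri f$. Their polar cones $\cT_C(f)$ and $\cT_K(f)$
are the closed tangent cones at such a point. None of these cones
changes when the sets are translated or rescaled. From the definition,
\begin{equation}\label{eq:incl}
    \cN_K(f)\subset\cN_C(f)\,,\qquad
    \cN_K(f')\subset\cN_K(f)\quad\text{if }f\subset f'\,.
\end{equation}
We use the following standard facts about polyhedra, see \eg\
Refs.~\cite{rock,LR}. The cone $\cN_C(f)$ spans the orthogonal
complement of the directions in $f$, so its dimension is $M-\dim f$. Its
faces are the cones $\cN_C(f')$ with $f'\supset f$. Finally,
$z\in\ri\cN_C(f)$ if and only if $f$ is the full set of maximizers of
$\langle z,\cdot\rangle$ on $C$.

We call $f$ {\it reducible} if there is a vector $a$ with
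\begin{equation}\label{eq:reducible}
    a\ne0\,,\qquad a\in\cN_K(f)\,,\qquad
    \langle a,z\rangle\ge0\quad\text{for all }z\in\cN_C(f)\,,
\end{equation}
and {\it irreducible} otherwise. The face $f=C$ is irreducible, since
$\cN_C(C)$ is a linear space containing $\cN_K(C)$. We put
\begin{equation}
    d_*=\max\{M-\dim f:\ f\text{ irreducible}\}\,.
\end{equation}

\begin{lemma}\label{lem:alt}
    A face $f$ is irreducible if and only if $\ri\cN_C(f)$ meets the
    interior of $\cT_K(f)$.
\end{lemma}

If $a$ satisfies Eq.~\eqref{eq:reducible}, then $\langle a,\cdot\rangle$
is non-negative on $\cN_C(f)$ and negative on the interior of
$\cT_K(f)$, so the two sets are disjoint. Conversely, suppose that they
are disjoint, and let $E=\spn\cN_C(f)$. The cone $\cT_K(f)$ contains
$E^\perp$, the space of directions in $f$. Hence
$\cT_K(f)=E^\perp\oplus\cT'$ with $\cT'=\cT_K(f)\cap E$. Since $K$ has
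interior points, $\cT'$ has interior points in $E$. Thus $\cN_C(f)$ and
$\cT'$ are convex cones in $E$ with non-empty disjoint interiors. By the
separation theorem there is $a\in E$, $a\ne0$, such that
$\langle a,\cdot\rangle$ is non-negative on $\cN_C(f)$ and non-positive
on $\cT'$. It is then non-positive on $\cT_K(f)$, which means
$a\in\cN_K(f)$. \hfill$\Box$

\medskip
For every reducible face we fix a solution $a(f)$ of
Eq.~\eqref{eq:reducible}, and we use these vectors to decompose an
arbitrary point $x\in\R^M$.\footnote{The construction is a variant of
the pulling triangulations of polyhedral geometry~\cite{DRS}. Passing to
a smaller face with the help of a separating vector is familiar from
facial reduction in convex optimization~\cite{BW}.} Let $c$ be the point
of $C$ nearest to $x$, put $z_0=x-c$, and let $f_0$ be the face with
$z_0\in\ri\cN_C(f_0)$. Then $c\in f_0$. Suppose that $z_i\in\ri\cN_i$
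has been constructed, where $\cN_i\equiv\cN_C(f_i)$. If $f_i$ is
irreducible we stop. Otherwise we put $a_i=a(f_i)$ and
\begin{equation}\label{eq:step}
    \lambda_i=\max\{\lambda:\ z_i-\lambda a_i\in\cN_i\}\,,\qquad
    z_{i+1}=z_i-\lambda_ia_i\,.
\end{equation}
Here $\lambda_i>0$ because $a_i\in\cN_i$ and $z_i\in\ri\cN_i$. It is
finite because $\langle a_i,z_i-\lambda a_i\rangle$ is negative for
large $\lambda$. The point $z_{i+1}$ lies in the relative interior of a
face $\cN_{i+1}=\cN_C(f_{i+1})$ of $\cN_i$, and the maximality of
$\lambda_i$ gives
\begin{equation}\label{eq:notin}
    a_i\notin\spn\cN_{i+1}\,.
\end{equation}
In particular $f_{i+1}$ is strictly larger than $f_i$. After $\ell\ge0$
steps we reach an irreducible face, and with $v=z_\ell$ we have
\begin{equation}\label{eq:decomp}
    x=c+\sum_{i<\ell}\lambda_ia_i+v\,,\qquad
    c\in f_0\,,\quad\lambda_i>0\,,\quad v\in\ri\cN_\ell\,.
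\end{equation}
We define $\hat d=\dim\cN_\ell=M-\dim f_\ell$, so that $\hat d\le d_*$.
In the following $\hat d$ refers to the point $X$ and to the translated
and rescaled sets appearing in Eq.~\eqref{eq:def-T}.

\begin{propos}\label{prop:nested}
    {\rm(i)} For all $x^0\in C$, $s>0$ and $t>0$, and every value $d$
    which $\hat d$ takes with positive probability,
    \begin{equation}\label{eq:cond}
        \Prob(T\ge t\mid\hat d=d)\le\CL(t,d)\,.
    \end{equation}
    In particular $\Prob(T\ge t)\le\CL(t,d_*)$.

    {\rm(ii)} If $f$ is irreducible and $x^0\in\ri f$, there is
    $\omega>0$ such that for all $t>0$
    \begin{equation}\label{eq:lower}
        \liminf_{s\to\infty}\Prob(T\ge t)\ge\omega\,\CL(t,M-\dim f)\,.
    \end{equation}
\end{propos}

For part (i) we may take $s=1$ and $x^0=0$, so that $0\in C$. We first
bound $T$ by $|v|^2$. By Eq.~\eqref{eq:incl} the vector
$a=\sum_i\lambda_ia_i$ lies in $\cN_K(f_0)$. As $c\in f_0$, every
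$k\in K$ satisfies $\langle a,k\rangle\le\langle a,c\rangle$, and
therefore
\begin{equation}
    |x-k|^2\ge2\langle x-k,a\rangle-|a|^2
    \ge2\langle x-c,a\rangle-|a|^2\,.
\end{equation}
Taking the infimum over $k$ and subtracting from
$\dist^2(x,C)=|x-c|^2$ we obtain
\begin{equation}\label{eq:Tv}
    T\le|x-c-a|^2=|v|^2\,.
\end{equation}

Next we determine the set of points $x$ which produce a given chain
$f_0\subset\cdots\subset f_\ell$. By Eq.~\eqref{eq:decomp} it is
contained in an affine space of dimension at most
$\dim f_0+\ell+M-\dim f_\ell$. Hence it is a null set unless
$\dim f_{i+1}=\dim f_i+1$ for all $i$. There are only finitely many
chains, so we may restrict ourselves to a chain which occurs for some
$x$ and has this property. Then $\cN_{i+1}$ is a facet of $\cN_i$, and
Eq.~\eqref{eq:notin} holds.

We claim that {\it every} choice of $c\in f_0$, $\lambda_i>0$ and
$v\in\ri\cN_\ell$ gives, through Eq.~\eqref{eq:decomp}, a point with
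this chain and this decomposition. Put $z_\ell=v$ and
$z_i=z_{i+1}+\lambda_ia_i$, and suppose by downward induction that
$z_{i+1}\in\ri\cN_{i+1}$. A face of a convex cone which contains the sum
of two elements of the cone contains both of them. So the smallest face
of $\cN_i$ containing $z_i$ contains the facet $\cN_{i+1}$ and also
$a_i\notin\cN_{i+1}$. It is therefore $\cN_i$ itself, \ie\
$z_i\in\ri\cN_i$. For the same reason $z_{i+1}-\epsilon a_i\in\cN_i$
with $\epsilon>0$ would imply $a_i\in\cN_{i+1}$, which is false. Thus
the step \eqref{eq:step} applied to $z_i$ returns $\lambda_i$ and
$z_{i+1}$. Finally $z_0\in\cN_C(f_0)$ and $c\in f_0$ imply that $c$ is
the point of $C$ nearest to $x$. This proves the claim.

Since $\spn\cN_i=\spn\cN_{i+1}\oplus\R a_i$, the map
$(c,\lambda,v)\mapsto x$ is the restriction of an affine bijection onto
$\R^M$, and its Jacobian is constant. Let us condition on the chain, on
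$c$ and on the $\lambda_i$, and write $w=c+a$. By the claim, $v$ then
ranges over the whole cone $\ri\cN_\ell$, with a density proportional to
\begin{equation}\label{eq:density}
    \exp\left(-\tfrac12|v|^2-\langle w,v\rangle\right)\,.
\end{equation}
The essential point is that $\langle w,v\rangle\ge0$ on this cone.
Indeed, $\langle a_i,v\rangle\ge0$ by Eq.~\eqref{eq:reducible}, because
$\cN_\ell\subset\cN_i$. Also
$\langle c,v\rangle\ge\langle0,v\rangle=0$, because $v\in\cN_C(f_0)$,
$c\in f_0$ and $0\in C$.

Let $d=\dim\cN_\ell$. If $d=0$, then $v=0$ and $T=0$. Otherwise write
$v=\rho e$ with $|e|=1$ and condition also on $e$. The density of $\rho$
is proportional to $\rho^{d-1}\exp(-\rho^2/2)\,h(\rho)$, where
$h(\rho)=\exp(-\rho\langle w,e\rangle)$ is non-increasing. If $Z$ is a
$\chi^2$ variable with $d$ \dof, we conclude that
\begin{equation}
    \Prob(\rho^2\ge t\mid\text{chain},c,\lambda,e)=
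    \frac{\mathrm{E}\big[h(\sqrt Z)\,{\bf 1}_{Z\ge t}\big]}
         {\mathrm{E}\big[h(\sqrt Z)\big]}\le\CL(t,d)\,,
\end{equation}
since a non-increasing and a non-decreasing function of $Z$ have
non-positive covariance. Together with Eq.~\eqref{eq:Tv} this gives
Eq.~\eqref{eq:cond} after averaging. The unconditional bound follows
because $\CL(t,d)$ increases with $d$.

For part (ii) let $E=\spn\cN_C(f)$ and $d=\dim E$. We may assume
$d\ge1$. As $s\to\infty$ the sets $s(C-x^0)$ and $s(K-x^0)$ increase,
and the closures of their unions are $\cT_C(f)$ and $\cT_K(f)$. Hence
$T$ converges for every $X$ to
\begin{equation}\label{eq:Tinf}
    T_\infty=\dist^2(X,\cT_C(f))-\dist^2(X,\cT_K(f))\,.
\end{equation}
By Lemma~\ref{lem:alt} the cone $G=\cN_C(f)\cap\cT_K(f)$ has interior
points in $E$, so it covers a fraction $\omega>0$ of the unit sphere of
$E$. Write $X=X'+X''$ with $X'\in E$ and $X''\in E^\perp$. Both tangent
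cones contain $E^\perp$. If $X'\in G$, then $X\in\cT_K(f)$ and the point
of $\cT_C(f)$ nearest to $X$ is $X''$, so that $T_\infty=|X'|^2$. The
length and the direction of $X'$ are independent, which gives
\begin{equation}\label{eq:Tinf-lower}
    \Prob(T_\infty>t)\ge\omega\,\CL(t,d)\,.
\end{equation}
Eq.~\eqref{eq:lower} now follows from Fatou's lemma. \hfill$\Box$

\subsection{The parameter goodness-of-fit}
\label{sec:proof-pg}

We return to the setting of Sec.~\ref{sec:gofs} and state the main
result.

\begin{propos}\label{prop:pg}
    Let $\Theta$ be a polyhedron with non-empty interior.

    {\rm(i)} There is $\omega>0$, depending only on $\Theta$ and the
    $F_r$, such that for all $t>0$
    \begin{equation}\label{eq:main}
        \omega\,\CL(t,P_c+q_*)\ \le\
        \sup_{\btheta^0\in\Theta,\ s>0}\Prob(\chib\ge t)\ \le\
        \CL(t,P_c+q_*)\,.
    \end{equation}
    A real number $d\ge0$ is valid if and only if $d\ge P_c+q_*$.

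    {\rm(ii)} The $p$-value of Eq.~\eqref{eq:newp} satisfies
    $\Prob(p\le\alpha)\le\alpha$ for all $0<\alpha<1$,
    $\btheta^0\in\Theta$ and $s>0$. If $P_c\ge1$, the supremum of this
    probability over $\btheta^0$ and $s$ is exactly $\alpha$.
\end{propos}

We begin with the reduction used in Ref.~\cite{MS}. Let the columns of
$H_r$ be an orthonormal basis of the range of $B_r$, and put
$A_r=H_r^TB_r$. This is a $P_r\times P$ matrix of rank $P_r$ with
$A_r^TA_r=F_r$. For $s=1$ the vectors
$X_r=H_r^TS_r^{-1/2}[\bnu^r-\bmu^r(\btheta^0)]$ are independent and
standard normal, and
\begin{equation}
    \chi^2_r(\btheta)=|X_r-A_r(\btheta-\btheta^0)|^2
    +\text{a term independent of }\btheta\,.
\end{equation}
Rescaling the errors replaces $A_r$ by $sA_r$. We stack the $X_r$ into
$X\in\R^\cP$ and the $A_r$ into a $\cP\times P$ matrix $A$, which is
injective since $A^TA=F$. The terms independent of $\btheta$ cancel in
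Eq.~\eqref{eq:def-pg}, and $\chib$ becomes the statistic $T$ of
Eq.~\eqref{eq:def-T} with
\begin{equation}\label{eq:CK}
    M=\cP\,,\qquad C=A\Theta\,,\qquad
    K=\overline{A_1\Theta}\times\cdots\times\overline{A_D\Theta}\,,
    \qquad x^0=A\btheta^0\,.
\end{equation}
Clearly $C\subset K$, and $K$ has interior points because each $A_r$ is
surjective.

The faces of $C$ are the sets $f=A\Phi$, and $M-\dim f=P_c+q(\Phi)$.
Their normal cones are
\begin{equation}
    \cN_C(f)=\{z:\ A^Tz\in\cN(\Phi)\}\,,\qquad
    \cN_K(f)=\{(a_1,\ldots,a_D):\ A_r^Ta_r\in\cN(\Phi)
    \text{ for all }r\}\,.
\end{equation}
The first cone contains the kernel of $A^T$, so any solution of
Eq.~\eqref{eq:reducible} is orthogonal to this kernel and has the form
$a=A\bu$. For such a vector $A_r^Ta_r=F_r\bu$ and
$\langle a,z\rangle=\bu^TA^Tz$. Since $A^T$ is surjective,
Eq.~\eqref{eq:reducible} is the same as Eq.~\eqref{eq:relief}.

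Further, $\ri\cN_C(f)$ consists of the $z$ with
$A^Tz=\sum_{j\in I(\Phi)}\lambda_j\bn_j$ for some $\lambda_j>0$. The
interior of $\cT_K(f)$ consists of the vectors
$(A_1\bdelta_1,\ldots,A_D\bdelta_D)$ with $\bn_j^T\bdelta_r<0$ for all
$r$ and all $j\in I(\Phi)$. These two sets meet precisely when
Eq.~\eqref{eq:conflict} has a solution. By Lemma~\ref{lem:alt} the
irreducible faces are therefore the images of the conflict faces. This
proves the alternative stated in Sec.~\ref{sec:counting}, and it shows
that $d_*=P_c+q_*$.

Eq.~\eqref{eq:main} now follows from Proposition~\ref{prop:nested}. For
$d<P_c+q_*$ the ratio $\CL(t,d)/\CL(t,P_c+q_*)$ tends to zero as
$t\to\infty$, so such a $d$ is not valid. This proves (i).

For (ii) we choose $a(f)=A\bu(\Phi)$. The vector $A^Tz_0$ is a positive
multiple of the initial $\bg$, and $A^Ta(f)=F\bu(\Phi)$. Hence $A^T$
maps the steps \eqref{eq:step} to the procedure of
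Sec.~\ref{sec:counting}, and $\hat d=P_c+\hat q$. By
Eq.~\eqref{eq:cond} we have $\Prob(p\le\alpha\mid\hat q)\le\alpha$.
Finally, let $\btheta^0$ be an interior point. For fixed $X$ and large
$s$ no fit is affected by the boundary. Then $\hat q=0$, and $\chib$ is
the squared distance from $X$ to the range of $A$, which is a $\chi^2$
variable with $P_c$ \dof. So $\Prob(p\le\alpha)\to\alpha$ as
$s\to\infty$ if $P_c\ge1$. \hfill$\Box$

\medskip
For $\Theta=\R^P$ there is a single face, with $q_*=0$ and $\omega=1$.
The two bounds in Eq.~\eqref{eq:main} then coincide, and we recover the
exact distribution of Ref.~\cite{MS}.

\subsection{Arbitrary convex regions}
\label{sec:convex}

The question whether $P_c$ itself remains valid can be answered also for
curved boundaries. For $\bn\ne0$ let $\sigma_r(\bn)$ and $\sigma(\bn)$
be the errors on the combination $\bn^T\btheta$ from data set $r$ and
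from the global fit, computed without bounds and with all other
parameters free:
\begin{equation}\label{eq:def-sigma}
    \frac1{\sigma_r^2(\bn)}=\min_{\bn^T\bu=1}\bu^TF_r\bu\,,\qquad
    \frac1{\sigma^2(\bn)}=\min_{\bn^T\bu=1}\bu^TF\bu\,.
\end{equation}
Here $\sigma_r=\infty$ if data set $r$ alone does not determine
$\bn^T\btheta$. One always has $\sigma^{-2}\ge\sum_r\sigma_r^{-2}$. A
boundary point of $\Theta$ is called {\it regular} if it has a unique
supporting hyperplane.

\begin{propos}\label{prop:convex}
    Let $\Theta$ be closed and convex with non-empty interior. The
    following statements are equivalent.

    {\rm(a)} The number $P_c$ is valid.

    {\rm(b)} The outer normal $\bn$ at every regular boundary point
    satisfies
    \begin{equation}\label{eq:average}
        \frac1{\sigma^2(\bn)}=\sum_{r=1}^D\frac1{\sigma_r^2(\bn)}\,.
    \end{equation}

    {\rm(c)} For all data, $\chib$ is at most the value it would have
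    for $\Theta=\R^P$.

    \noindent If they fail, then no $d<P_c+1$ is valid.
\end{propos}

Eq.~\eqref{eq:average} holds if and only if the minimizer of the second
problem in Eq.~\eqref{eq:def-sigma}, which is proportional to
$F^{-1}\bn$, also solves the first problem for every $r$. By the
Lagrange condition this means
\begin{equation}\label{eq:eigen}
    F_rF^{-1}\bn=w_r\bn\quad\text{for all }r\,,
\end{equation}
and then necessarily $w_r\ge0$ and $\sum_rw_r=1$. Comparing with
Eq.~\eqref{eq:relief}, we see that the boundary of a half-space with
normal $\bn$ is a conflict face exactly when Eq.~\eqref{eq:average}
fails.

Suppose that (b) fails at a regular point, and take this point as
$\btheta^0$. The reduction \eqref{eq:CK} does not require $\Theta$ to be
a polyhedron. The tangent cone of $\Theta$ at $\btheta^0$ is a
half-space, so as $s\to\infty$ the statistic $\chib$ converges for every
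$X$ to the limit \eqref{eq:Tinf} belonging to this half-space. By
Eq.~\eqref{eq:Tinf-lower} and Fatou's lemma,
$\liminf_s\Prob(\chib\ge t)\ge\omega\CL(t,P_c+1)$ with $\omega>0$. This
proves the last assertion, and it shows that (a) implies (b).

Now assume (b). A closed convex set with interior points is the
intersection of its supporting half-spaces at regular points
(Theorem~18.8 of Ref.~\cite{rock}). Let $\bn^T\btheta\le b$ be one of
them, and let $\btheta_1,\ldots,\btheta_D\in\Theta$. By
Eq.~\eqref{eq:eigen} the weighted mean
$\bar\btheta=F^{-1}\sum_rF_r\btheta_r$ satisfies
$\bn^T\bar\btheta=\sum_rw_r\bn^T\btheta_r\le b$. Hence
$\bar\btheta\in\Theta$. In other words, the orthogonal projector
$\Pi=AF^{-1}A^T$ maps $K$ into $C$, and the same holds after translating
and rescaling the sets. Writing again $C$ and $K$ for the transformed
sets, we have for every $k\in K$
\begin{equation}
    \dist^2(X,C)\le|X-\Pi k|^2\le|X-\Pi X|^2+|X-k|^2\,.
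\end{equation}
So $\chib\le|X-\Pi X|^2$, which is (c).\footnote{This last step is of
the type used for non-oblique hypotheses, see Ref.~\cite{MRS}.} Finally
(c) implies (a), because $|X-\Pi X|^2$ is a $\chi^2$ variable with $P_c$
\dof. \hfill$\Box$

\medskip
Like the theorem of Ref.~\cite{MS}, the bound in
Proposition~\ref{prop:pg} has a large sample version for non-linear
models and non-Gaussian data. Let $\Theta$ be a polyhedron and
$\bmu^r(\btheta)=\phi_r(\Lambda_r\btheta)$, where $\Lambda_r$ is a
$P_r\times P$ matrix of rank $P_r$. Assume that $\phi_r$ is
differentiable at $\beta_r^0=\Lambda_r\btheta^0$ with injective
derivative, and that $\phi_r(\beta)\to\phi_r(\beta_r^0)$ within
$\Lambda_r\Theta$ implies $\beta\to\beta_r^0$. Evaluate the $F_r$ at
$\btheta^0$ and assume as before that $F$ is invertible. Let the
independent vectors $sS_r^{-1/2}[\bnu^r-\bmu^r(\btheta^0)]$ converge in
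distribution to standard normal ones. As in Ref.~\cite{chernoff}, the
rescaled sets of predictions converge to the linear images of the
tangent cone of $\Theta$ at $\btheta^0$, so the distances to them
converge uniformly on bounded sets. Hence $\chib$ converges in
distribution to the statistic of the linearized model on this cone, and
\begin{equation}
    \limsup_{s\to\infty}\Prob(\chib\ge t)\le\CL(t,P_c+q_*)\,,
\end{equation}
where only faces containing $\btheta^0$ have to be included in $q_*$.

\section{Examples and discussion}
\label{sec:examples}

We now work out the counting in some cases. Sec.~\ref{sec:ex1} deals
with a single bounded parameter, and Sec.~\ref{sec:ex2} shows that the
number of \dof\ can double. In Sec.~\ref{sec:ex3} we return to the
neutrino example of Ref.~\cite{MS}, and Sec.~\ref{sec:remarks} collects
some further comments.

\subsection{One bounded parameter}
\label{sec:ex1}

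Let one parameter $\eta$ be restricted to an interval or a half-line.
The smallest valid number of \dof\ is $P_c$ if the errors on $\eta$
satisfy Eq.~\eqref{eq:average}, and $P_c+1$ otherwise. So the bound is
harmless exactly when the global error on $\eta$ equals the error of the
usual weighted average. This is the case if $\eta$ is the only parameter
shared by the data sets. An extra \dof\ is needed whenever combining the
data resolves a degeneracy between $\eta$ and other parameters. This can
happen even if $\eta$ is a nuisance parameter of a single experiment.

The effect is visible at ordinary significance levels. Suppose that no
data set determines $\eta$ by itself. Then $K=\R^\cP$ and
$\chib=\dist^2(X,C)$. If the true value is the end point of a half-line,
\begin{equation}
    \Prob(\chib\ge t)=\tfrac12\CL(t,P_c)+\tfrac12\CL(t,P_c+1)\,.
\end{equation}
For $P_c=1$ and $t=9$ this is $6.9\times10^{-3}$, while the nominal
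$p$-value is $2.7\times10^{-3}$. If instead $\eta$ is confined to a
finite interval, $\chib$ converges for $s\to0$ to a $\chi^2$ variable
with $P_c+1$ \dof. The upper bound in Eq.~\eqref{eq:main} is then an
equality for all $t$.

\subsection{Two experiments measuring non-negative parameters}
\label{sec:ex2}

Let two experiments each determine all of $P$ non-negative parameters,
so that $P_c=P$. Reversing the sign of $\bu$ in Eq.~\eqref{eq:relief},
we find that the origin is a conflict face unless there is $\bu\ne0$
with
\begin{equation}\label{eq:orthant}
    \bu\ge0\,,\qquad F_1\bu\ge0\,,\qquad F_2\bu\ge0
\end{equation}
in every component. Take first $P=2$ and
\begin{equation}
    F_1=\begin{pmatrix}1&\gamma\\ \gamma&5\end{pmatrix}\,,\qquad
    F_2=\begin{pmatrix}5&\gamma\\ \gamma&1\end{pmatrix}\,,\qquad
    |\gamma|<\sqrt5\,.
\end{equation}
For either parameter $\sigma^{-2}=6-2\gamma^2/3$ and
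$\sum_r\sigma_r^{-2}=6-6\gamma^2/5$, so both edges are conflict faces
unless $\gamma=0$. For $\gamma\ge-1$ the vector $\bu=(1,1)^T$ solves
Eq.~\eqref{eq:orthant}. For $\gamma<-1$ there is no solution, because
$(F_1\bu)_1+(F_2\bu)_2=(1+\gamma)(u_1+u_2)$. Hence
\begin{equation}
    P_c+q_*=\begin{cases}
        2&\text{for }\gamma=0\,,\\
        3&\text{for }\gamma\ge-1\,,\ \gamma\ne0\,,\\
        4&\text{for }\gamma<-1\,.
    \end{cases}
\end{equation}
In the second case each bound alone would cost one \dof, but the two
together still cost only one. So $q_*$ cannot be found by examining the
bounds one at a time.

Doubling occurs for every $P\ge2$. Let $\be_1\ne\be_2$ be unit vectors
whose components are all at least $\kappa>0$, and let
$F_r={\bf 1}_P-(1-\epsilon)\be_r\be_r^T$ with $0<\epsilon<1$. A solution
of Eq.~\eqref{eq:orthant} would satisfy
$\kappa|F_r\bu|\le\be_r^TF_r\bu\le\epsilon|\bu|$ for $r=1,2$. On the
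other hand all eigenvalues of $F_1+F_2$ are at least $1-\be_1^T\be_2>0$.
For $2\epsilon<\kappa(1-\be_1^T\be_2)$ this is a contradiction, and the
smallest valid number of \dof\ is $2P$.

\subsection{Application to neutrino oscillation data}
\label{sec:ex3}

In the $(2+2)$ scheme analyzed in Ref.~\cite{MS}, solar and atmospheric
data share only the parameter $\eta_s$. The atmospheric data depend in
addition on $d_\mu$, and both quantities lie in $[0,1]$. We adopt the
linear Gaussian approximation, keep the bounds on $\eta_s$ and $d_\mu$,
and treat the other four parameters as free. Then $q_*\le2$ for any
combination of the data sets.

For solar and atmospheric data alone we have in fact $q_*\le1$, whatever
the Fisher matrices are. Consider a corner of the square, and orient the
two axes along the outer normals at this corner. Eliminating the free
parameters leaves a positive definite $2\times2$ matrix $F'$ for the
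atmospheric data, and a positive number for the solar data. Let
$(u_1,u_2)$ minimize the quadratic form of $F'$ on the segment
$u_1,u_2\ge0$, $u_1+u_2=1$. At the minimum both components of
$F'(u_1,u_2)^T$ are positive. Each free parameter belongs to only one of
the two data sets, so we can choose the remaining components of $\bu$
such that $F_r\bu$ vanishes in all free directions. This $\bu$ solves
Eq.~\eqref{eq:relief}, and hence no corner is a conflict face.

The bounds on $\eta_s$ satisfy Eq.~\eqref{eq:average}. Those on $d_\mu$
violate it if $d_\mu$ and $\eta_s$ are correlated in the atmospheric
fit, and in that case two \dof\ are needed instead of one.
Tab.~\ref{tab:nu} shows the resulting $p$-values. They are larger than
the nominal ones by factors of about 6 and 8, and the model remains
strongly disfavoured.

\begin{table}
    \begin{tabular}{|@{\quad}l@{\quad}|@{\quad}c@{\quad}|%
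        @{\quad}c@{\quad}c@{\quad}|@{\quad}c@{\quad}c@{\quad}|}
        \hline
        data sets & $\chib$ & $P_c$ & nominal PG & valid \dof
        & valid $p$-value\\
        \hline
        sol + atm & 21.5 & 1 & $3.54\times10^{-6}$ & 2
        & $2.14\times10^{-5}$\\
        react + sol + atm & 21.7 & 3 & $7.53\times10^{-5}$ & 5
        & $5.97\times10^{-4}$\\
        \hline
    \end{tabular}
    \caption{\label{tab:nu}Effect of the bounds on $\eta_s$ and $d_\mu$
    in the linear Gaussian approximation. The values of $\chib$, $P_c$
    and the nominal PG are taken from Ref.~\cite{MS}. The last two
    columns hold for all Fisher matrices with the given parameter
    structure.}
\end{table}

\subsection{General remarks}
\label{sec:remarks}

({\it a}) The closest earlier result is the conditional test of
Refs.~\cite{AZCG,CS} for a polyhedron against an unrestricted
alternative. It is the case $K=\R^M$ of
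Proposition~\ref{prop:nested}(i), in which every face is irreducible,
and the idea of conditioning on a face comes from this line of work.
Applied to the PG it adds one \dof\ for every independent bound active
in the global fit. The number $\hat q$ is never larger than this, and it
can be much smaller. For example, if all $F_r$ are proportional to each
other, then $\hat q=0$ however many bounds are active.

({\it b}) Deciding whether a given face is a conflict face is a linear
programming problem. To find $\hat q$ one has to examine only the faces
met by the procedure, at most $P+1$ of them. No simulation and no
assumption about the true value is needed. The rule for choosing
$\bu(\Phi)$ must not depend on the data.

({\it c}) Proposition~\ref{prop:pg} gives the optimal number of \dof,
and it gives the largest possible tail probability up to the factor
$\omega$. This factor can be small, for instance when
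Eq.~\eqref{eq:average} is only slightly violated. Using $P_c+q_*$ is
then conservative at moderate significance, and Eq.~\eqref{eq:newp} is
preferable.

({\it d}) For curved regions violating Eq.~\eqref{eq:average} we have
not found the smallest valid number of \dof. By
Proposition~\ref{prop:convex} it is at least $P_c+1$. It is at most
$P_c+m$ if the region restricts only $m$ linear combinations of the
parameters, since $C$ then contains an affine space of dimension $P-m$
through $x^0$.

\section{Theoretical uncertainties and common priors}
\label{sec:theory}

A theoretical uncertainty common to several experiments can be described
by a pull parameter $\xi$~\cite{pulls}, and in Ref.~\cite{MS} its
Gaussian penalty term is treated as one more data set. This fits into
our setting without change, also when $\xi$ is restricted in sign.
Sometimes, however, a theoretical error is given only as a range
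$|\xi|\le1$, without any distribution. Such ranges are simply further
faces of $\Theta$. As long as $F$ is invertible,
Proposition~\ref{prop:pg} provides a $p$-value which holds wherever in
the ranges the true values lie.

One may also wish to impose a Gaussian prior on $\xi$ in every fit. For
this situation Ref.~\cite{CLMS} proposes, among other statistics, the
likelihood ratio $\chi^2_\mathrm{LR}$. Here each of two data sets has
its own copy of the $p$ model parameters under the alternative, while
$\xi$ remains common. Without boundaries this statistic has $p$ \dof. If
the pair $(\btheta,\xi)$ is confined to a polyhedron $\Theta$, the two
hypotheses become
\begin{equation}
    \{(\btheta,\btheta,\xi):\ (\btheta,\xi)\in\Theta\}\ \subset\
    \{(\btheta_1,\btheta_2,\xi):\ (\btheta_1,\xi)\in\Theta\,,\
    (\btheta_2,\xi)\in\Theta\}\,.
\end{equation}
Their images in the space of standardized data, the prior included, are
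nested polyhedra $C\subset K$. The component of the data orthogonal to
the affine hull of $K$ cancels in the likelihood ratio. Within this hull
Proposition~\ref{prop:nested} applies, and $d_*$ is the smallest valid
number of \dof\ for $\chi^2_\mathrm{LR}$. The same reasoning covers
profile likelihood tests with correlated nuisance parameters subject to
linear bounds, which is the problem studied in Refs.~\cite{KS,BS}. The
other two statistics introduced in Ref.~\cite{CLMS} are not of the form
\eqref{eq:def-T}, and our results do not cover them.

\section{Conclusions}
\label{sec:conclusions}

We have extended the distribution theory of the parameter
goodness-of-fit to parameters with physical boundaries. For Gaussian
data, a linear model and a polyhedral region, the number $P_c$ of
Maltoni and Schwetz has to be replaced by $P_c+q_*$. This gives a valid
$p$-value for all true values and sample sizes, and no smaller number
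does. Replacing $q_*$ by the data-dependent number $\hat q$ yields a
test of exact size, which coincides with the original one when the
global best fit is in the interior. For any convex region the original
counting survives if and only if, along the normal at every regular
boundary point, the global error equals the error of the weighted
average of the individual measurements.

This last condition involves only the errors of the individual and the
global fits, and it is easy to check. When it fails, the usual $p$-value
can overstate the tension between the data sets by an arbitrarily large
factor, and the counting given here should be used instead.

\end{document}
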